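\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Learning unique gapped ground states on the square grid\\ in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known efficient methods for learning a preparation circuit for a two-dimensional ground state assume a shallow circuit or a Markov-type condition. We show that a spectral gap suffices for learning in quasi-polynomial time. Given copies of the unique ground state of an unknown nearest-neighbor Hamiltonian on an open $n$-site square grid, with constant gap, interaction strength and local dimension, our algorithm outputs a circuit preparing the state to trace distance $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$. The algorithm only needs well-separated regions of a pure state to be nearly independent. For gapped ground states, we derive this property from a recent bound on conditional mutual information. The algorithm also learns arbitrary code states of local commuting projector codes in which every region up to a constant fraction of the linear system size is correctable, such as the toric code on a torus with an unknown logical state. The main step is a convex program that compresses a long, thin region into polylogarithmically many qubits while preserving its correlations with everything outside a neighborhood.
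\end{abstract}

\section{Introduction}

Suppose that an experiment supplies copies of a many-body ground state. Can we obtain from them a circuit that prepares the state? In one dimension, a unique gapped ground state is close to a matrix product state~\cite{Hastings}, and matrix product states can be learned together with their circuits~\cite{Cramer}. Nothing has to be assumed about the phase.

In two dimensions, efficient algorithms have needed more structure. States prepared by shallow circuits are learnable~\cite{Huang,LandauLiu}. Kim, Kim and Ranard~\cite{KKR} reached long-range entangled states by assuming \emph{local extendibility}~\cite{KKitR}, a circuit-invariant weakening of the quantum Markov condition. It allows a reduced density matrix to be grown by channels of bounded size, which they find by semidefinite programming. Related methods apply to mixed states~\cite{Hu}.

This leaves two obstacles to a general result. First, local extendibility is a homogeneity assumption, and it is not known to follow from a gap. Second, an algorithm that only reads local density matrices cannot distinguish the ground states of a topologically degenerate system. Learning such states is posed as an open problem in Ref.~\cite{KKR}.

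Two recent preprints derive an area law~\cite{AreaLaw} and an approximation by projected entangled pair states (PEPS) of polynomial bond dimension~\cite{PEPS} from the gap alone. These are existence results. They do not provide a way to find the tensors, and general PEPS are hard to contract or prepare~\cite{Schuch}. The only general learning method we know of treats the lattice as a chain, at a cost exponential in $\sqrt n$.

In this paper we give a quasi-polynomial time algorithm that overcomes both obstacles. Its one hypothesis is that well-separated regions of a pure state are nearly independent. This is a version, imposed at all sufficiently large scales, of axiom \textbf{A0} of the entanglement bootstrap~\cite{SKK}. We use no counterpart of axiom \textbf{A1}, and we do not assume that local density matrices determine the state.

Section~\ref{sec:summary} states the results and outlines the approach. Section~\ref{sec:clustering} develops consequences of the hypothesis. Section~\ref{sec:circuit} builds a preparation circuit out of compressed regions, and Section~\ref{sec:learning} shows how to learn the compression. Section~\ref{sec:discussion} lists open problems. The appendices verify the hypothesis for gapped ground states and for codes.

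\section{Summary of results}\label{sec:summary}

We call a class of $n$-site pure states \emph{learnable in quasi-polynomial time} if there are a constant $\nu$ and a quantum algorithm with the following behavior. It receives $\epsilon\in(0,1/2)$ and copies of a state $\psi$ in the class. It measures one copy at a time and runs in total time $\exp(\cO(\log^\nu(n/\epsilon)))$. With probability at least $0.99$, it outputs a classical description of a circuit that maps $|0\cdots0\rangle$, after ancillas are discarded, to a state within trace distance $\epsilon$ of $\psi$.

\begin{theorem}\label{thm:gap}
Fix $q,J,\Delta>0$. Consider Hamiltonians on an open square grid of $q$-dimensional sites, with on-site and nearest-neighbor terms of norm at most $J$, a unique ground state, and spectral gap at least $\Delta$. Their ground states are learnable in quasi-polynomial time.
\end{theorem}

The algorithm is not given the Hamiltonian. The Hamiltonian may be frustrated and inhomogeneous, and its restrictions to subregions need not be gapped. Finite-range interactions are covered by blocking sites. The proof uses one estimate from Ref.~\cite{PEPS}, stated as Fact~\ref{fact:cell} in Appendix~\ref{app:gap}. The next two theorems do not depend on that estimate.

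\begin{theorem}\label{thm:code}
Consider codes on an $L\times L$ torus or square, with bounded local dimension, defined by commuting projectors of bounded range. Suppose that every region of diameter at most $\alpha L$ is correctable, for a fixed $\alpha>0$. The states $U|\phi\rangle$ are learnable in quasi-polynomial time, where $|\phi\rangle$ is any code state and $U$ is an evolution for bounded time under a bounded, finite-range, possibly time-dependent Hamiltonian.
\end{theorem}

Here the code, the logical state and $U$ are all unknown. Examples include the toric code on a torus and the surface code with both rough and smooth boundaries.

Both results are instances of one theorem. We place the sites at the integer points $\Lambda$ of a torus whose side $L\ge4$ is a power of two, and set $n=L^2$. Each site has dimension at most $q$. Dimension one is allowed, so that other sizes and open boundaries can be treated by padding. Let $\theta>0$ be a sufficiently small absolute constant.

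\begin{definition}\label{def:clustering}
Regions $A,C$ are \emph{$w$-separated} if there is a nonempty set $P$ of at most $\theta^{-1}\log n$ points such that
\begin{equation}
|x-y|\ \ge\ \theta\,\big(w+\dist(\{x,y\},P)\big)\qquad\text{for all }x\in A,\ y\in C.
\end{equation}
Disjoint regions $A,C$ are \emph{$\delta$-decoupled} if the marginal $\rho_{AC}$ is within Bures distance $\delta$ of $\rho_A\otimes\rho_C$. For $0<\gamma\le1$, a pure state is \emph{$\gamma$-clustering} if, for all $w\ge(\log n)^{1/\gamma}$, any two $w$-separated regions, one of which has diameter at most $\gamma L$, are $e^{-w^\gamma}$-decoupled.
\end{definition}

The two regions may approach each other only near a few points. The condition is thus weaker than decoupling of all regions at distance $\theta w$. We take this kind of tapered separation from Ref.~\cite{PEPS}.

\begin{theorem}\label{thm:main}
For fixed $q$ and $\gamma$, the $\gamma$-clustering states are learnable in quasi-polynomial time. The output consists of $\cO(\log n)$ layers of channels, each acting on $\mathrm{polylog}(n/\epsilon)$ qubits that need not be geometrically close.
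\end{theorem}

Theorem~\ref{thm:main} cannot be improved to polynomial time. Put an arbitrary pure state on a block of diameter less than $\theta(\log n)^{1/\gamma}$, and a product state elsewhere. The result is $\gamma$-clustering, and tomography of the block requires $\exp(\Omega(\log^{2/\gamma}n))$ copies. We do not know whether Theorem~\ref{thm:gap} can be improved in this way. For its narrower class of states, the algorithm of Ref.~\cite{KKR} is faster than ours and uses only local measurements. Our measurements are adaptive and act on large regions.

\subsection{Approach}

In a clustering state, the inside of a thick closed curve can be rebuilt from the curve itself. This suggests starting from a coarse net of curves and repeatedly filling in a finer one. The difficulty is that a long curve contains many qubits, so the recovery channels are too large to learn.

We therefore compress each edge of the net. An edge touches the rest of the net only at its ends. We show that two regions touching at a few points have a purification with little entanglement between them. Consequently the edge can be replaced by a small register, at the price of destroying the state in a lens around it. Recovery then becomes a channel between small registers, and it can be found by a semidefinite program as in Ref.~\cite{KKR}.

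Finding a weakly entangled purification~\cite{Terhal} is a nonconvex problem. We solve it by a relaxation. We take a thickened version of the two regions and allow the purifying system to be postselected. Postselection biases the thickened region, but hardly changes its interior, which is decoupled from the purifier. The postselected vectors form a convex set. We prove that this set approximately contains a vector of small nuclear norm that overlaps a vector the learner can write down. A convex program finds such a vector.

The thickened region is too large for tomography. However, the part of the circuit already learned generates it from a few small registers. We thus alternate between learning compressions and learning circuit layers, from short scales to long ones. The bound on the register size is the same at every scale.

The resulting circuit resembles entanglement renormalization~\cite{Vidal}, in a version with channels~\cite{SZH}. Filling holes by layers of recovery maps goes back at least to Ref.~\cite{BK}.

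\subsection{Notation and convention}

Distances are Euclidean. A planar region also denotes the sites it contains, and juxtaposition denotes union. We write $\rho_S$ for the marginal of $\psi$ on $S$, $d_S$ for the dimension of $S$, and $S^c=\Lambda\setminus S$. Implicit constants in size and error bounds may depend on $q$ and $\gamma$. Geometric constants are absolute. We use finitely many families of shapes, and $\theta$ is any constant small enough for all of them.

We write $\rho\approx_\eta\sigma$ if the Bures distance $(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$ is at most $\eta$. By Uhlmann's theorem, this is the least distance between purifying vectors. It obeys the triangle inequality, contracts under channels, and bounds the trace distance. For a bipartite vector, the nuclear norm $\|\Psi\|_*$ is the sum of its Schmidt coefficients.

In dimension $d$, each of the following takes time $\poly(d,1/\eta)$ at precision $\eta$: state tomography, with an extra factor $\log(1/p)$ for failure probability $p$; compiling a state or channel into a circuit; and finding the channel on a given subsystem that takes one given state closest to another, which is a semidefinite program~\cite{BT}. Rounding errors are absorbed in $\eta$.

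\section{Consequences of decoupling}\label{sec:clustering}

\subsection{Recovery and tests}

We start with the standard relation between decoupling and recovery; see, e.g., Ref.~\cite{FHKK}.

\begin{lemma}\label{lem:recover}
Let $\Lambda=ABC$ be a partition with $A,C$ $\delta$-decoupled, and let $\chi_{CR}$ purify $\rho_C$. There is an isometry $J:B\to BC'R$, with $C'$ a copy of $C$, such that
\begin{equation}\label{eq:copy}
\|J\psi_{ABC}-\psi_{ABC'}\otimes\chi_{CR}\|\le\delta.
\end{equation}
In particular, a channel $B\to BC$ takes $\rho_{AB}$ to within $\delta$ of $\psi$.
\end{lemma}
\begin{proof}
The vectors $\psi_{ABC}$ and $\psi_{ABC'}\otimes\chi_{CR}$ purify $\rho_{AC}$ and $\rho_A\otimes\rho_C$. Uhlmann's theorem gives $J$. Tracing out $CR$ gives the last claim.
\end{proof}

We call $T=J^\dagger|\chi\rangle\langle\chi|_{CR}\,J$ a \emph{test for $C$}. It acts trivially on $A$, and it satisfies $0\le T\le1$ and $\|T\psi-\psi\|\le\delta$. The next lemma says that two tests covering almost all sites leave few states undetected. It is an operator analogue of the bound on code dimension in Ref.~\cite{BPT}. It has no error term depending on $\delta$.

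\begin{lemma}\label{lem:tests}
Let $\Lambda=A_1A_2z$ be a partition and let $T_i$ be a test for $A_i$. Then the Hilbert--Schmidt norm of $T_1T_2$ is at most $d_z$.
\end{lemma}
\begin{proof}
Let $\chi_i$ be the vector defining $T_i$. Take partial transposes on $A_i$ in its Schmidt basis, and set $s_i=\rho_{A_i}^{1/2}$. The partial transpose of $|\chi_i\rangle\langle\chi_i|$ is $s_i\Sigma s_i$, where $\Sigma$ swaps the two Schmidt supports. The isometry defining $T_i$ does not act on $A_i$, so
\[
T_i^{\top_{A_i}}=s_iS_is_i,\qquad \|S_i\|\le1.
\]
To pass from $T_2^{\top_{A_2}}$ to $T_2^{\top_{A_1}}$, transpose $z$ and then the whole system. Transposing $z$ increases an operator norm by a factor of at most $d_z$. Hence $T_2^{\top_{A_1}}=s_2S_2's_2$ with $\|S_2'\|\le d_z$. With $s=s_1\otimes s_2\otimes 1_z$,
\[
\|T_1T_2\|_2^2\le\Tr(T_1T_2)=\Tr\big(T_1^{\top_{A_1}}T_2^{\top_{A_1}}\big)=\Tr(S_1sS_2's)\le d_z\Tr s^2=d_z^2.\qedhere
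\]
\end{proof}

\subsection{A weakly entangled purification}

In the next lemma, regions $H_1$ and $H_2$ are joined by a bridge $g$ whose ends are capped by a small set $c$ [Fig.~\ref{fig:edge}(b)]. The remaining sites $Z$ purify them. The idea is to cut out everything except $Z$, repair the state piece by piece, and postselect on a perfect repair.

\begin{lemma}\label{lem:heal}
Let $\Lambda=ZH_1H_2gc$ be a partition. Assume the following.
\begin{enumerate}
\item[(i)] There are disjoint $B_1,B_2\subseteq Zgc$ such that $H_i$ is $\frac1{10}$-decoupled from $(H_iB_i)^c$.
\item[(ii)] An isometry $J_g$ on a set $B_g\subseteq H_1H_2c$ and a unit vector $\chi_g$ on $gR_g$ satisfy Eq.~\eqref{eq:copy} for $C=g$, with error $\frac1{10}$.
\item[(iii)] There is a partition $\Lambda=A_1A_2z$ such that $A_1$ is $\delta$-decoupled from $H_1B_1$, and $A_2$ is $\delta$-decoupled from $H_2B_2gc$.
\end{enumerate}
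Let $\chi_i$ purify $\rho_{H_i}$ on $H_iR_i$, and let $\omega$ be maximally entangled on $cR_c$. Set $\Phi_0=J_g(\chi_1\otimes\chi_2\otimes\omega)$, where the copy produced by $J_g$ is placed in $g$. Then there are a contraction $N:Z\to R_1R_2R_gR_c$ and a vector $\Psi$ such that
\begin{equation}\label{eq:heal}
\mathrm{Re}\,\langle\Phi_0|N\psi\rangle\ge\frac{0.7}{d_c},\qquad\|\Psi-N\psi\|\le2\delta,\qquad\|\Psi\|_*\le d_z.
\end{equation}
The nuclear norm is taken between $H_1R_1$ and the other registers.
\end{lemma}

\begin{proof}
Let $J_i:B_i\to B_iH_i'R_i$ be given by (i) and Lemma~\ref{lem:recover}. Primes denote new copies of regions, and $J_i'$ denotes $J_i$ acting on $Zg'c'$ in place of $Zgc$. Define
\[
N=\langle\psi|_{ZH_1'H_2'g'c'}\;J_1'J_2'\;|\chi_g\rangle_{g'R_g}|\omega\rangle_{c'R_c}.
\]
This is a contraction whose only input is $Z$.

\emph{Overlap.} The maps $J_g^\dagger$ and $J_1'J_2'$ act on different registers. Put
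\[
\phi_1=J_g^\dagger\big(\psi_{ZH_1H_2gc}\otimes(\chi_g)_{g'R_g}\big),\qquad
\phi_2=(J_1'J_2')^\dagger\big(\psi_{ZH_1'H_2'g'c'}\otimes\chi_1\otimes\chi_2\big).
\]
Both have norm at most one. By Eq.~\eqref{eq:copy}, $\phi_1$ is within $0.1$ of $\psi_{ZH_1H_2g'c}$, and $\phi_2$ is within $0.2$ of $\psi_{ZH_1H_2g'c'}$. Contracting the two copies of $\omega$ identifies $c$ with $c'$ and gives a factor $1/d_c$:
\[
\langle\Phi_0|N\psi\rangle=\langle\phi_2\otimes\omega_{cR_c}|\phi_1\otimes\omega_{c'R_c}\rangle=\langle\phi_2|\phi_1\rangle/d_c.
\]
This proves the first inequality.

\emph{Nuclear norm.} We rewrite the repair in terms of two isometries from $\Lambda$ to $\Lambda$ and an output. The isometry $G_2$ moves the contents of $H_2gc$ to its output, refills $g$ and $c$ from $\chi_g$ and $\omega$, and refills $H_2$ using $J_2$. Its output also includes $R_2R_gR_c$. The isometry $G_1$ moves the contents of $H_1$ to its output and refills $H_1$ using $J_1$. Its output also includes $R_1$. Then $N\psi=\langle\psi|G_1G_2|\psi\rangle$.

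By (iii), there is a test $T_i$ for $A_i$ that acts trivially on the support of $G_i$. Set
\[
\Psi=\langle\psi|G_1T_1T_2G_2|\psi\rangle=\langle T_1\psi|G_1G_2|T_2\psi\rangle.
\]
The second expression shows that $\|\Psi-N\psi\|\le2\delta$. As a matrix between the two outputs, the first expression is $\mathbf X\,T_1T_2\,\mathbf Y$. Here $\mathbf X=\langle\psi|G_1$ has operator norm at most one, and $\mathbf Y$ is the coefficient matrix of the unit vector $G_2\psi$. H\"older's inequality and Lemma~\ref{lem:tests} give $\|\Psi\|_*\le\|\mathbf X\|\,\|T_1T_2\|_2\,\|\mathbf Y\|_2\le d_z$.
\end{proof}

Conditions (i) and (ii) require only constant accuracy. We can therefore keep $c$ fixed while enlarging $z$ until $\delta\ll1/d_c$. This is what makes the lemma useful at nonzero correlation length.

\section{Compressed edges and circuit construction}\label{sec:circuit}

From now on $\psi$ is $\gamma$-clustering. Set
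\[
r=(\log n)^{1/\gamma},\qquad w\ge2r,\qquad\delta=e^{-w^\gamma},\qquad\ell_k=2^k\ell_0,
\]
where $\ell_0$ is the least power of two that is at least $2^{22}w$. We choose $w$ in Section~\ref{sec:proof}. Let $k_*$ be the largest $k\ge0$ with $64\ell_k\le\gamma L$. If there is none, then $n=\cO(w^2)$ and we use tomography of the whole state.

\subsection{Compressors and walls}

An \emph{edge} is a straight segment $e=[u,v]$ of length $\ell\le\ell_{k_*}$, in any direction. In coordinates with $u=(0,0)$ and $v=(\ell,0)$, define
\[
a(x,y)=\min(x,\ell-x),\qquad \lozenge_s(e)=\{(x,y):|y|\le s\,a(x,y)\}.
\]
The \emph{end disks} of $e$ have radius $w$ and centers $u,v$. The \emph{lens} $\Omega_e$ is $\lozenge_{1/2}(e)$ with the end disks removed. The \emph{core} $Y_e$ is $\lozenge_{2^{-11}}(e)$ with the end disks removed [Fig.~\ref{fig:edge}(a)]. The edges of a square grid have disjoint lenses.

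\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw (0,0)--(2.5,1.25)--(5,0)--(2.5,-1.25)--cycle;
\draw[fill=blue!20] (0,0)--(2.5,.3)--(5,0)--(2.5,-.3)--cycle;
\draw[fill=white] (0,0) circle(.4) (5,0) circle(.4);
\node at (0,0){$u$};\node at (5,0){$v$};
\node at (2.5,0){$Y_e$};\node at (2.5,.72){$\Omega_e$};
\node at (2.5,-2){(a)};
\begin{scope}[xshift=6.5cm]
\foreach \s in {1,-1}{
\fill[gray!30] (1,.16*\s)--(1,.32*\s)--(5,1.6*\s)--(5,.8*\s)--cycle;
\draw (5,.8*\s)--(1,.16*\s)--(1,.32*\s)--(5,1.6*\s);
\node at (4.4,1.05*\s){$Z$};}
\draw[fill=yellow!60] (3,.48)--(3.24,0)--(3,-.48)--(2.76,0)--cycle;
\fill[red] (3,.45) circle(.07) (3,-.45) circle(.07);
\node at (3,0){$g$};\node at (4.2,0){$H_2$};
\node at (2.1,0){$H_1$};\node at (1.4,1.1){$H_1$};
\node at (3,-2){(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) The lens, core and end disks of an edge. (b) The partition used in Section~\ref{sec:compress}, near one end of an edge. The red dots form $c$. Neither panel is to scale.}
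\label{fig:edge}
\end{figure}

\begin{definition}
An \emph{$\eta$-compressor} for $e$ consists of a register $M_e$ and channels $\Enc_e:\Omega_e\to M_e$ and $\Dec_e:M_e\to Y_e$ such that
\[
\Dec_e\circ\Enc_e(\psi)\approx_\eta\rho_{\Omega_e^c\,Y_e}.
\]
\end{definition}

All our compressors will have $\log\dim M_e=\cO(w^2)$. The learner needs a circuit for the encoder. The decoder is used only in proofs.

A \emph{description} $\mathcal P$ consists of edges with compressors and pairwise disjoint lenses, together with a region of \emph{kept} sites outside these lenses. Its \emph{registers} are the kept sites and the $M_e$. Its state $\sigma(\mathcal P)$ is obtained by applying the encoders to $\psi$ and discarding everything but these registers. Its \emph{footprint} is the union of the kept region and the cores. To \emph{add} an edge to a description means to include it and to keep its end disks. For an edge of length at most $\ell_0$, we instead keep its core and end disks and use no compressor.

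A \emph{wall} is a description along a convex polygon of diameter at most $\gamma L$, with the following property. For some nonempty set $P$ of at most $\theta^{-1}\log n$ points, the footprint $F$ contains the disk of radius $\theta(w+\dist(p,P))$ about every boundary point $p$ of the polygon. For example, adding a bounded number of grid edges that form a square gives a wall, with $P$ their endpoints. The complement of $F$ consists of two sides, $\In$ and $\Out$.

\begin{lemma}\label{lem:wall}
Suppose the errors of the compressors in a wall sum to at most $\eta$, where $\eta\ge\delta$. Let $S$ be either side, and let $S'$ be the other side with the lenses removed. After the wall is encoded, a channel on its registers alone rebuilds $FS$, with the joint state of $FSS'$ within $2\eta$ of $\rho_{FSS'}$.
\end{lemma}
\begin{proof}
A shortest path from $x\in\In$ to $y\in\Out$ crosses the polygon at some point $p$. Thus
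\[
|x-y|=|x-p|+|p-y|\ge|x-p|+\theta(w+\dist(p,P))\ge\theta(w+\dist(x,P)),
\]
and the two sides are $\delta$-decoupled. Apply all decoders. The lenses are disjoint, so we may replace the maps $\Dec_e\circ\Enc_e$ by partial traces one at a time. This shows that the state of $FS'$ is within $\eta$ of $\rho_{FS'}$. Now recover $S$ from $F$ by Lemma~\ref{lem:recover}.
\end{proof}

\subsection{Learning a channel between compressed regions}

A channel fitted to a few registers must also preserve correlations with the rest of the lattice. We ensure this by including a surrounding wall in the fit.

\begin{lemma}\label{lem:fit}
Let $\mathcal W$ be a wall as in Lemma~\ref{lem:wall}, and let $U\subseteq\In$ avoid its lenses. Let $\mathcal A,\mathcal B$ be channels on $U$. Suppose that some channel $\mathcal T_0$ on the output of $\mathcal A$ satisfies $\mathcal T_0\mathcal A(\psi)\approx_\eta\mathcal B(\psi)$. Let $\sigma_{\mathcal A}$ and $\sigma_{\mathcal B}$ be the joint states of the registers of $\mathcal W$ with the outputs of $\mathcal A$ and $\mathcal B$, respectively. From estimates of these two states with error $\eta$, one can compute a channel $\mathcal T$ such that
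\[
\mathcal T\mathcal A(\rho_{UF\,\Out})\approx_{10\eta}\mathcal B(\rho_{UF\,\Out}),
\]
in time polynomial in their dimensions and $1/\eta$.
\end{lemma}
\begin{proof}
The channel $\mathcal T_0$ takes the first estimate to within $3\eta$ of the second. A semidefinite program finds $\mathcal T$, acting trivially on the wall, that achieves $4\eta$. Hence $\mathcal T(\sigma_{\mathcal A})\approx_{6\eta}\sigma_{\mathcal B}$. Apply to both sides the channel of Lemma~\ref{lem:wall} that rebuilds $F\,\Out$. It commutes with $\mathcal A,\mathcal B,\mathcal T$, and it adds an error of $2\eta$ on each side.
\end{proof}

\subsection{The circuit}\label{sec:gates}

For $0\le k\le k_*$ and $i\in\{0,1,2\}$, divide the torus into closed square \emph{tiles} of side $32\ell_k$, with a corner at $(8i\ell_k,8i\ell_k)$. Each tile has an \emph{inner square} $Q$, obtained by moving its sides inward by $2\ell_k$. Let $\mathcal N_k$ consist of the edges of the grid $\ell_k\mathbb Z^2$ on the boundaries of these inner squares. We use three elementary properties.
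\begin{enumerate}
\item[(a)] Each edge of $\mathcal N_k$ bounds exactly one inner square at scale $k$.
\item[(b)] Any set of diameter at most $\ell_k$ lies in an inner square at scale $k$. Indeed, in each coordinate it meets the gaps between inner squares for at most one value of $i$.
\item[(c)] The lines carrying $\mathcal N_{k-1}$ are at odd multiples of $\ell_k$, those carrying $\mathcal N_k$ are at odd multiples of $2\ell_k$, and the tile boundaries are at multiples of $8\ell_k$. Hence the edges of $\mathcal N_{k-1}$, of $\mathcal N_k$, and of the tile boundaries (cut into length $\ell_k$) have disjoint lenses. These lenses also avoid all their end disks and those of the coarser nets.
\end{enumerate}

To each tile we associate a \emph{gate} of \emph{stage} $k$, which for now is a rule for changing a description. If $k\ge1$, the gate deletes the edges of $\partial Q$ and adds all edges of $\mathcal N_{k-1}$ contained in $Q$. If $k=0$, it keeps all sites of $Q$. Kept sites are never deleted. The gates with the same $(k,i)$ form a layer. Layers are ordered by decreasing $k$, and then by $i$. There are at most $n$ gates.

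Start by adding $\mathcal N_{k_*}$ to the empty description. By (a)--(c), the description $\mathcal P_k$ at the start of stage $k$ consists of $\mathcal N_k$ and the end disks created so far. After stage $0$ every site is kept, so the final description has state $\psi$.

We will also run parts of this circuit. A gate is a \emph{predecessor} of another if it is in an earlier layer and their tiles intersect. A set of gates of stage at most $k$ is \emph{closed} if it contains all predecessors of its members that have stage at most $k$.

\begin{proposition}\label{prop:gates}
Let $\eta\ge\delta$. Suppose the edges of $\ell_j\mathbb Z^2$, for $1\le j\le k$, have $\eta$-compressors with $\cO(w^2)$ output qubits and known encoders. Using these encoders and tomography on $\cO(w^2)$ qubits, one can learn a channel on $\cO(w^2)$ qubits for each gate of stage at most $k$. Each channel acts on registers located in its tile. For every closed set of gates, applying their channels in layer order takes $\sigma(\mathcal P_k)$ to within $\cO(n\eta)$ of the state of the resulting description.
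\end{proposition}
\begin{proof}
Consider a gate in the full circuit. Let $\mathcal W$ be the wall along its tile boundary, and let $U$ be the inside of $\mathcal W$ minus its lenses. By (c), each lens and kept site of the description, before or after the gate, lies either in $U$ or in $F\,\Out$. Let $\mathcal A$ and $\mathcal B$ encode the parts in $U$ of these two descriptions.

There is a channel $\mathcal T_0$ as in Lemma~\ref{lem:fit}, with error $\cO(\eta)$. It discards the registers inside the wall $\partial Q$, rebuilds the footprint and inside of that wall by Lemma~\ref{lem:wall}, and encodes the new description there. The other registers are untouched. We estimate $\sigma_{\mathcal A}$ and $\sigma_{\mathcal B}$ from copies of $\psi$ and apply Lemma~\ref{lem:fit}. The resulting channel is correct to error $\cO(\eta)$ jointly with all of $F\,\Out$, and hence jointly with any encoding of that region.

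Now run only a closed set of gates. A lens or site is changed only by gates whose tiles contain it in their interior. If it meets the tile of a gate $G$ in the set, then every such gate in an earlier layer is a predecessor of $G$, and no other gate in the layer of $G$ changes it. The lenses and sites meeting the tile of $G$ are therefore the same as in the full circuit. All others lie in $F\,\Out$. So each step gives a valid description and has error $\cO(\eta)$. The errors add.
\end{proof}

\section{Circuit learning algorithm}\label{sec:learning}

\subsection{Learning a compressor}\label{sec:compress}

Fix an edge $e=[u,v]$ with length $\ell\in(\ell_k,\ell_{k+1}]$. We write $\lozenge_s=\lozenge_s(e)$ and $t(x)=\dist(x,\{u,v\})$. Define nested hexagons
\[
K_j=\{a\ge2^jw,\ |y|\le2^{-j}a\},\qquad j=0,\dots,8.
\]
We have $K_1\subseteq\Omega_e$. A point $x\in K_{j+1}$ is at distance $\Omega(w+t(x))$ from $K_j^c$. Likewise, for each fixed $s$, a point $x\in\lozenge_s$ is at distance $\Omega(t(x))$ from $\lozenge_{2s}^c$.

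For $j\in\{3,5\}$ we build a wall $\mathcal W_j$ along $\partial K_j$. Keep the part of $K_{j-1}\setminus K_{j+1}$ with $a\le2^{20}w$. The rest of $\partial K_j$ consists of four segments. Cut them into edges along each of which $a$ grows by a factor between $1+2^{-11}$ and $1+2^{-10}$, and add these edges. Their lenses are disjoint and avoid the kept region. All lenses and kept sites of $\mathcal W_j$ lie in $K_{j-1}\setminus K_{j+1}$. We call the edges of these two walls the \emph{children} of $e$. There are $\cO(\log n)$ of them, each of length at most $\ell_k$.

\begin{proposition}\label{prop:compress}
There is a number $\Gamma=n\,e^{\cO(r^2)}$, independent of $w$ and $k$, with the following property. Let $\delta\le\eta\le1/\Gamma$. Suppose we have the encoders and channels of Proposition~\ref{prop:gates}. Suppose also that the children of $e$ longer than $\ell_0$ have $\eta$-compressors with $\cO(w^2)$ output qubits and known encoders. Then one can learn the encoder of a $\Gamma\eta$-compressor for $e$ with $\log\dim M_e\le C_qw^2$, where $C_q$ depends only on $q$. The time and the number of calls to known encoders are $\exp(\cO(w^2\log n))$, times $\log(1/p)$ for failure probability $p$. The new encoder consists of encoders of children followed by one channel on $\cO(w^2\log n)$ qubits.
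\end{proposition}

\begin{proof}
\textbf{Step 1: the partition.}
Let $Z=K_8\setminus\lozenge_{2^{-9}}$. The lines $a=2^9w$ cut $\lozenge_{2^{-9}}$ in two chords, each of length $2w$. Let $P$ be their four endpoints, and define the following regions [Fig.~\ref{fig:edge}(b)].
\begin{itemize}
\item $c$ is the part of $Z^c$ within distance $r$ of $P$.
\item $g$ is the union of the rhombi $\lozenge_{1/2}$ of the two chords, minus $c$.
\item $B_g$ is the union of the rhombi $\lozenge_1$ of the two chords, minus $g$.
\item $H_2$ is the part of $\lozenge_{2^{-9}}\setminus gc$ between the chords, and $H_1=(ZH_2gc)^c$.
\item $z=\{t\le2^{11}w\}$.
\end{itemize}
Thus $\log d_c=\cO(r^2)$, $\log d_z=\cO(w^2)$, and $H_1^c\subseteq K_8$. We check the conditions of Lemma~\ref{lem:heal}.

Near a point of $P$, the regions $H_1$ and $H_2$ are sectors at a fixed angle from each other, with a disk of radius $r$ removed. Away from $P$ they are separated by $g$ or $Z$, whose width is proportional to the distance from $P$. Therefore
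\[
h(x):=\dist(x,H_1)+\dist(x,H_2)=\Omega(r+\dist(x,P)).
\]
The function $f(x)=\dist(x,H_1)/h(x)$ is $0$ on $H_1$ and $1$ on $H_2$. It satisfies $|x-y|\ge h(x)\,|f(x)-f(y)|$. Set
\[
B_1=\{f\le\tfrac15\}\setminus H_1,\quad B_2=\{f\ge\tfrac45\}\setminus H_2,\quad
A_1=\{f\ge\tfrac12\}\setminus z,\quad A_2=\{f<\tfrac12\}\setminus z.
\]
The pairs in (i) are then $r$-separated, so they are $(1/n)$-decoupled. Points outside $z$ are at distance more than $w$ from $P$ and from $gc$, so the pairs in (iii) are $w$-separated. In each pair, one region lies in $K_8$ and so has diameter at most $\gamma L$.

Finally, $g$ is $r$-separated from $(gB_g)^c$. The learner estimates $\rho_{gB_g}$ with error $\eta$, purifies it, and computes the Uhlmann isometry of Lemma~\ref{lem:recover} by a singular value decomposition. This gives a known $J_g$ satisfying (ii), with error $1/n+\cO(\eta)\le\frac1{10}$.

\medskip
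\textbf{Step 2: a small state that generates a thick region.}
Define
\[
Y=Y_e\setminus H_1,\qquad X=(K_1\setminus K_6)\cup(Y_e\cap K_6\cap H_1),\qquad
S=K_0\setminus(K_7\setminus\lozenge_{2^{-10}}).
\]
Then $X\subseteq H_1$, $XY=K_1\setminus(K_6\setminus Y_e)$, and $XY\subseteq S\subseteq Z^c$. The regions $XY$ and $S^c$ are $w$-separated, with marked points $u,v$.

We claim that there is a description $\mathcal P$ on $\cO(w^2\log n)$ qubits with the following properties. Each lens lies in $H_1$ or in $H_2$. The kept sites avoid $Z$ and include $gcB_g$. Moreover, there are known circuits $\mathcal C_i$, acting on the registers $\hat H_i$ located in $H_i$, such that
\begin{equation}\label{eq:generate}
\big[(\mathcal C_1\otimes\mathcal C_2)\,\sigma(\mathcal P)\big]_S\approx_{\cO(n\eta)}\rho_S.
\end{equation}

Let $\kappa$ be a large absolute constant. For each $j\le k$, take the gates of stage $j$ whose tiles come within $\kappa\ell_j$ of $\{u,v\}$. Let $\mathcal G$ be the smallest closed set containing all of these. A tile at stage $j$ has diameter less than $46\ell_j$, and each stage has three layers. So a chain of predecessors with largest stage $j$ has total diameter less than $300\ell_j$. It follows that $\mathcal G$ has $\cO(1)$ gates per stage.

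Consider the description obtained by applying $\mathcal G$ to $\mathcal P_k$. It keeps every site with $t\le\kappa\ell_0$. Within distance $2\ell$ of $u$ it has $\cO(w^2\log n)$ qubits, since $\mathcal P_k$ has $\cO(w^2)$ there and each gate adds $\cO(w^2)$. Let $\mathcal P$ consist of its kept sites in this disk outside $Z$, and its edges whose lenses lie in this disk and in one of $H_1,H_2$.

For each site $x\in S$ that is not yet kept, choose a gate of stage $0$ whose inner square contains $x$. Collect this gate and its iterated predecessors outside $\mathcal G$. A collected gate of stage $j$ has its tile within $300\ell_j$ of $x$ and farther than $\kappa\ell_j$ from $\{u,v\}$. The tile therefore lies within $300\,t(x)/(\kappa-300)$ of $x$. On the other hand, $\dist(x,Zgc)=\Omega(t(x))$. For large $\kappa$, each collected tile thus lies entirely in $H_1$ or entirely in $H_2$, and within $2\ell$ of $u$. Let $\mathcal C_i$ consist of the collected gates in $H_i$. Together with $\mathcal G$ they form a closed set. Applying Proposition~\ref{prop:gates} to this set and to $\mathcal G$ gives Eq.~\eqref{eq:generate}.

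\medskip
\textbf{Step 3: the convex program.}
The learner obtains an estimate $\tilde\sigma\approx_\eta\sigma:=\sigma(\mathcal P)$ by tomography. It computes a purification $|\tilde\sigma\rangle$ with purifier $R$, and purifications $\tilde\chi_i$ of $\tilde\sigma_{\hat H_i}$ with purifiers $\hat R_i$. Each purifier has the dimension of the system it purifies. It sets $\tilde\Phi_0=J_g(\tilde\chi_1\otimes\tilde\chi_2\otimes\omega)$. It then searches for an operator $N:R\to\hat R_1\hat R_2R_gR_c$ and a vector $\Psi$ with
\begin{equation}\label{eq:program}
\|N\|\le1,\qquad\big\|\Psi-N|\tilde\sigma\rangle\big\|\le4\eta,\qquad\|\Psi\|_*\le2d_z,\qquad\mathrm{Re}\,\langle\tilde\Phi_0|\Psi\rangle\ge\frac1{2d_c}.
\end{equation}
The nuclear norm is taken between $\hat H_1\hat R_1$ and the rest. It serves as the usual convex substitute for rank~\cite{RFP}. All four constraints are convex.

To prove feasibility, choose purifications $|\sigma\rangle$ of $\sigma$ and $\hat\chi_i$ of $\sigma_{\hat H_i}$ within $\eta$ of $|\tilde\sigma\rangle$ and $\tilde\chi_i$. Let $V_i:H_i\to\hat H_iE_i$ dilate the encoding of $H_i$ in $\mathcal P$. It acts trivially on $B_g$, so it commutes with $J_g$. Both $V_i\chi_i$ and $\hat\chi_i$ purify $\sigma_{\hat H_i}$. Hence $V_i\chi_i=W_i\hat\chi_i$ for a partial isometry $W_i:\hat R_i\to E_iR_i$.

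Apply the contraction $W_1^\dagger V_1\otimes W_2^\dagger V_2$ to the two vectors $N\psi$ and $\Psi$ of Lemma~\ref{lem:heal}. Neither their distance nor the nuclear norm increases. Since $V_1V_2\psi$ purifies $\sigma$, the image of $N\psi$ is $\hat N|\sigma\rangle$ for a contraction $\hat N$ on $R$. Its overlap with $J_g(\hat\chi_1\otimes\hat\chi_2\otimes\omega)$ equals $\langle\Phi_0|N\psi\rangle$. We thus get a point satisfying Eq.~\eqref{eq:program} with right-hand sides $1$, $3\eta$, $d_z$ and $0.6/d_c$. After scaling it by $1-\eta$, all constraints hold with slack at least $\eta$. The ellipsoid method therefore finds a feasible point $(N,\Psi)$ in time polynomial in the dimension and $1/\eta$.

Let $\Psi'$ consist of the largest $D=\lceil4d_z^2/\eta^2\rceil$ Schmidt terms of this $\Psi$. The omitted squared norm is at most $\|\Psi\|_*^2/D\le\eta^2$. Consequently
\begin{equation}\label{eq:truncated}
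\big\|\Psi'-N|\sigma\rangle\big\|\le6\eta,\qquad\|\Psi'\|\ge\frac1{3d_c}.
\end{equation}

\medskip
\textbf{Step 4: removing the bias.}
Write $\Psi'/\|\Psi'\|=V\Psi_0$, where $\Psi_0$ is a unit vector on $\hat H_1\hat R_1M$, $\dim M\le D$, and $V$ is an isometry from $M$ to the other side of the cut. Let $\tau_{XM}$ be the marginal of $\mathcal C_1(\Psi_0)$. The learner can prepare $\tau$. Let $\mathcal D:M\to Y$ apply $V$ and $\mathcal C_2$ and discard everything except $Y$. We claim that
\begin{equation}\label{eq:unbiased}
\mathcal D(\tau)\approx_{\cO(\eta')}\rho_{XY},\qquad\eta':=nd_c\eta.
\end{equation}

Let $W$ dilate $\mathcal C_1\otimes\mathcal C_2$, with a sufficiently large environment. By Eq.~\eqref{eq:generate} and Uhlmann's theorem, $W|\sigma\rangle$ is within $\cO(n\eta)$ of a vector obtained from $\psi$ by an isometry on $S^c$. The register $R$ is part of the output of this isometry, and $XY$ is $\delta$-decoupled from $S^c$. So $W|\sigma\rangle$ is within $\cO(n\eta)$ of a vector $\vartheta$ whose marginal on $XYR$ is exactly a product $\rho_{XY}\otimes\pi_R$. The marginal of $N\vartheta$ on $XY$ is proportional to $\rho_{XY}$. By Eq.~\eqref{eq:truncated}, $\|W\Psi'-N\vartheta\|=\cO(n\eta)$. Normalizing the two vectors multiplies this error by at most $6d_c$, which proves Eq.~\eqref{eq:unbiased}.

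\medskip
\textbf{Step 5: an encoder exists.}
The regions $K_2$ and $K_1^c$ are $\delta$-decoupled. Apply to $\tau$ the channel on $K_1\setminus K_2$ that recovers $K_1^c$, and call the result $\tau'$. The states $\tau$ and $\tau'$ agree on $(X\cap K_2)M$. With $Z_0=K_6\setminus Y_e$, Eq.~\eqref{eq:unbiased} gives
\begin{equation}\label{eq:decode}
\mathcal D(\tau')\approx_{\cO(\eta')}\rho_{Z_0^c}.
\end{equation}
Purify $\tau'$ and apply a dilation of $\mathcal D$. By Uhlmann's theorem, an isometry on $Z_0$ takes $\psi$ to within $\cO(\eta')$ of this vector. Follow that isometry by a channel that inverts the dilation on its range, and discard the purifier. We obtain a channel $\mathcal E:Z_0Y\to M$, acting inside $K_6$, with
\begin{equation}\label{eq:encode}
\mathcal E(\psi)\approx_{\cO(\eta')}\tau'.
\end{equation}

\medskip
\textbf{Step 6: an efficient encoder.}
Apply Lemma~\ref{lem:fit} with $U=K_4$ and the wall $\mathcal W_3$. Let $\mathcal A$ encode $\mathcal W_5$. Let $\mathcal B$ apply $\mathcal E$ and retain only $M$ and $Y_0=Y_e\cap K_4\cap H_1$.

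The footprint and inside of $\mathcal W_5$ contain $K_6\cup Y_0$. So $\mathcal T_0$ can rebuild them by Lemma~\ref{lem:wall} and then apply $\mathcal B$, with error $\cO(\eta\log n)$. We estimate $\sigma_{\mathcal A}$ from copies of $\psi$. The wall $\mathcal W_3$ and the set $Y_0$ lie in $X\cap K_2$. By Eq.~\eqref{eq:encode}, we can therefore estimate $\sigma_{\mathcal B}$ with error $\cO(\eta')$ by preparing $\tau$ and encoding $\mathcal W_3$. Lemma~\ref{lem:fit} returns a channel $\mathcal T$. The channels $\mathcal T\mathcal A$ and $\mathcal B$ agree on $\psi$ to error $\cO(\eta')$, jointly with the footprint and outside of $\mathcal W_3$. That region contains $\Omega_e^c$ and $Y_e\setminus K_4$.

Let $\Enc_e$ apply $\mathcal T\mathcal A$, retain $Y_e\setminus K_4$, and discard the rest of the lens. Its output $M_e$ consists of $M$ and the $\cO(w^2)$ sites of $Y_e\cap H_1$. Let $\Dec_e$ apply $\mathcal D$ to $M$. By Eqs.~\eqref{eq:decode} and~\eqref{eq:encode}, this is an $\cO(\eta')$-compressor. We take $\Gamma$ to be a large constant times $n$ times a uniform upper bound on $d_c$. Since $\eta\ge e^{-w}$, we have $\log D=\cO(w^2)$. This bound involves only $d_z$ and $\eta$, and not the sizes of the earlier registers. All tomography and optimization above involve $\cO(w^2\log n)$ qubits, which gives the stated cost.
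\end{proof}

\subsection{Proof of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Because $\Gamma$ does not depend on $w$, we may choose
\[
w=\max\Big\{2r,\ \big(\log(1/\epsilon)+(2+\log_2L)\log\Gamma\big)^{1/\gamma}\Big\}=\mathrm{polylog}(n/\epsilon).
\]
Then $\eta_k:=\Gamma^k\delta\le\epsilon/\Gamma^2$ for all $k\le k_*$.

List the edges of the grids $\ell_k\mathbb Z^2$ for $1\le k\le k_*$, and recursively all children longer than $\ell_0$. The list has at most $n(\log n)^{\cO(\log n)}$ entries. For $k=0,1,\dots,k_*$, do the following.
\begin{enumerate}
\item Learn the gates through stage $k$ by Proposition~\ref{prop:gates}, with $\eta=\eta_k$.
\item If $k<k_*$, learn $\eta_{k+1}$-compressors for the listed edges with length in $(\ell_k,\ell_{k+1}]$, by Proposition~\ref{prop:compress}.
\end{enumerate}
No compressor is needed to start at $k=0$. The description $\mathcal P_{k_*}$ has $\cO(\gamma^{-2})$ edges, so its state has $\cO(w^2)$ qubits. Estimate that state with error $\eta_{k_*}$. Output a circuit that prepares the estimate and then applies all the gates. By Proposition~\ref{prop:gates}, its error is $\cO(n\eta_{k_*})\le\epsilon$.

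Each encoder expands into $(\log n)^{\cO(\log n)}$ channels on $\cO(w^2\log n)$ qubits. We choose the failure probabilities of the tomography steps to sum to $0.01$. The total time, including all circuits applied to copies of $\psi$, is $\exp(\cO(w^2\log n))$.
\end{proof}

Theorems~\ref{thm:gap} and~\ref{thm:code} follow from Theorem~\ref{thm:main} together with Propositions~\ref{prop:gap} and~\ref{prop:code} below. The algorithm needs no separate treatment of logical information. Whatever is not determined on smaller scales is captured by tomography of the coarsest net.

\section{Discussion}\label{sec:discussion}

We have shown that, in two dimensions, purity and decoupling of separated regions are enough to learn a preparation circuit in quasi-polynomial time. This covers unique gapped ground states on the open square grid, as well as commuting projector code states with macroscopic correctable regions. The exponents and constants are large, and we have not tried to make the algorithm practical.

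Three questions remain. First, can Theorem~\ref{thm:gap} be improved to polynomial time? By the example after Theorem~\ref{thm:main}, this would have to use more than Definition~\ref{def:clustering}. Second, are the ground states of a general noncommuting gapped Hamiltonian with topological degeneracy clustering? If so, our algorithm applies to them unchanged. Third, what happens in three dimensions? There the faces of a net meet along lines, so the set $z$ in Lemma~\ref{lem:heal} is no longer small, and our argument does not give a quasi-polynomial bound.

\appendix

\section{Unique gapped ground states are clustering}\label{app:gap}

Let $H$ and $\psi$ be as in Theorem~\ref{thm:gap}. We place the grid in a torus whose side is a power of two, between two and four times as large, and give the added sites dimension one. Distances between the original sites are unchanged. In this appendix, constants depend on $q,J,\Delta$, and $A(d)$ is the $d$-neighborhood of $A$. We use the following result, which rests on Ref.~\cite{AreaLaw}.

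\begin{fact}[{\cite[Section 3, Lemma ``Conditional information of one cell'']{PEPS}}]\label{fact:cell}
There are constants $C_1,K$ with the following property. Take an axis-parallel grid of square cells of side $h\ge1$. Let $G$ be one cell and $B$ any union of other cells. Let $C$ be a set of sites disjoint from $BG$, at sup-norm distance at least $h$ from the closed cell $G$. Then $I(G:C|B)_\psi\le C_1(1+\log h)^K$.
\end{fact}

Ref.~\cite{PEPS} deduces decoupling with inverse-polynomial error for a fixed number of marked points, by alternating this bound with Gaussian filtering. We need more points and a smaller error, so we carry out the same strategy with these parameters.

\begin{lemma}\label{lem:amplify}
There are constants $C_2,\xi$ such that the following holds. If $A_0,C_0$ are disjoint, $I(A_0:C_0)\le b$, $A(d)\subseteq A_0$ and $C(d)\subseteq C_0$, then $I(A:C)\le n^{C_2}e^{b-d/\xi}$.
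\end{lemma}
\begin{proof}
Shift the ground energy to zero. Let $H^{(2)}=H\otimes1+1\otimes H$, with ground state $\Xi=\psi\otimes\psi$. Swapping the two copies of $C_0$ gives a Hamiltonian $H'$ with ground state $\Xi'$. Both have gap at least $\Delta$. On the first copy of $A_0C_0$, the marginals of $\Xi$ and $\Xi'$ are $\rho_{A_0C_0}$ and $\rho_{A_0}\otimes\rho_{C_0}$. Their root fidelity is at least $e^{-b/2}$. So there is a unitary $W$, trivial on these registers, with $|\langle\Xi'|W|\Xi\rangle|\ge e^{-b/2}$.

Let $O$ act on the first copy of $AC$, with $\|O\|\le1$. Let $O_t$ be its evolution under the first-copy terms contained in $A_0$ or contained in $C_0$. These terms occur in both $H^{(2)}$ and $H'$, and $O_t$ commutes with $W$. No other term touches the first copy within distance $d-2$ of $AC$. By Duhamel's formula and the Lieb--Robinson bound~\cite{LR}, the evolutions of $O$ under $H^{(2)}$ and $H'$ both differ from $O_t$ by at most $\poly(n)e^{v|t|-d}$, for a constant $v$. Hence
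\[
\big|\langle\Xi'|Oe^{-iH't}W|\Xi\rangle-\langle\Xi'|We^{iH^{(2)}t}O|\Xi\rangle\big|\le\min\{2,\poly(n)e^{v|t|-d}\}.
\]
Average over a centered Gaussian $t$ of variance $d$. The right side averages to at most $\poly(n)e^{-\Omega(d)}$, as one sees by splitting at $|t|=d/2v$. Each exponential on the left averages to the corresponding ground state projector, up to $e^{-d\Delta^2/2}$. Thus
\[
|\langle\Xi'|W|\Xi\rangle|\cdot\big|\langle\Xi'|O|\Xi'\rangle-\langle\Xi|O|\Xi\rangle\big|\le\poly(n)e^{-\Omega(d)}.
\]
This gives $\|\rho_{AC}-\rho_A\otimes\rho_C\|_1\le\poly(n)e^{b/2-\Omega(d)}$. By Fannes' inequality, $I(A:C)$ is at most $\cO(n)$ times the square root of this trace norm.
\end{proof}

\begin{proposition}\label{prop:gap}
The state $\psi$ is $\gamma$-clustering for some $\gamma=\gamma(q,J,\Delta)>0$.
\end{proposition}
\begin{proof}
Let $A,C$ be nonempty $w$-separated sets of original sites, with marked points $P$. Then $w=\cO(L)$. For $s=w,2w,4w,\dots$, set $h=\theta s/100$ and
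\[
A_s=\{x\in A:w+\dist(x,P)\ge s\},
\]
and define $C_s$ likewise. We have $\dist(A_s,C_s)\ge100h$. We show by downward induction on $s$ that
\begin{equation}\label{eq:induction}
I\big(A_s(4h):C_s(4h)\big)\le n^{C_2}e^{b-h/\xi}\le1,\qquad b=\cO(\log^{K+1}n).
\end{equation}
The second inequality and $h\ge1$ hold whenever $w\ge(\log n)^{1/\gamma}$, if $\gamma$ is small enough. For $s>w+L$ the sets are empty.

Assume the claim at $2s$, and take a grid of cells of side $h$. Let $\tilde A$ be the union of the cells meeting $A_s(5h)$, and $\tilde A'$ the union of those meeting $A_{2s}(5h)$. Define $\tilde C,\tilde C'$ likewise. Since $\tilde A'\subseteq A_{2s}(8h)$ and $\tilde C'\subseteq C_{2s}(8h)$, we have $I(\tilde A':\tilde C')\le1$.

The remaining cells of $\tilde A$ and $\tilde C$ lie within $3s$ of $P$, so there are $\cO(\log n)$ of them. Also $\dist(\tilde A,\tilde C)\ge86h$. Add these cells one at a time, first to $\tilde A'$ and then to $\tilde C'$. By the chain rule, each addition increases the mutual information by a quantity bounded in Fact~\ref{fact:cell}. Hence $I(\tilde A:\tilde C)\le b$. Lemma~\ref{lem:amplify} with $d=h$ gives Eq.~\eqref{eq:induction}.

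At $s=w$ we obtain $I(A:C)\le\exp(\cO(\log^{K+1}n)-\Omega(w))$. For small enough $\gamma$ this is at most $e^{-2w^\gamma}$. The squared Bures distance between $\rho_{AC}$ and $\rho_A\otimes\rho_C$ is at most $2-2e^{-I(A:C)/2}\le I(A:C)$, which completes the proof.
\end{proof}

\section{Code states are clustering}\label{app:code}

This appendix uses standard arguments. See Refs.~\cite{BPT,FHKK} for commuting codes, and Ref.~\cite{Yi} for the stability of decoupling within a phase.

\begin{proposition}\label{prop:code}
After padding, the states in Theorem~\ref{thm:code} are $\gamma$-clustering for a constant $\gamma>0$.
\end{proposition}
\begin{proof}
Pad an open square as in Appendix~\ref{app:gap}. On a torus, insert evenly spread rows and columns of one-dimensional sites until the side is a power of two. Distances change by bounded factors, so the assumptions persist with a new constant $\alpha\le1$.

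Let $\Pi$ be the code projector. Suppose that $C$ is correctable and that no local projector meets both $A$ and $C$. For operators $O_A,O_C$ we can write $\Pi=\Pi_1\Pi_2$, where $\Pi_1,\Pi_2$ are products of local projectors commuting with $O_A,O_C$, respectively. Hence $\Pi O_AO_C\Pi=\Pi O_A\Pi O_C\Pi$. Correctability says that $\Pi O_C\Pi$ is a multiple of $\Pi$. So every code state is exactly a product on $AC$.

Now let $A,C$ be $w$-separated, with $C$ of diameter at most $\alpha L/2$, and put $d=\alpha\dist(A,C)/4$. For $w$ above a constant, the previous paragraph applies to $A(d)$ and $C(d)$. By the Lieb--Robinson bound, the evolution under $U$ of a norm-one observable on $AC$ is within $\poly(n)e^{-\Omega(d)}$ of its evolution under the terms contained in $A(d)$ or in $C(d)$. The latter evolution is a tensor product. Thus the marginal of $U|\phi\rangle$ on $AC$ is within $\poly(n)e^{-\Omega(w)}$ in trace norm of a product state, and hence within three times this distance of the product of its own marginals. The Bures distance is at most the square root of the trace-norm distance. Taking $\gamma$ small enough proves the claim.
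\end{proof}

\end{document}
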